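# Hypernorms versus norms in exclusion region tests

Claude

*Autonomous unpublished manuscript*

**Abstract** Inclusion and exclusion regions around an approximate solution can be obtained from a quadratic inequality for bounds on the residual and on the second order slopes. The bounds may be taken in a norm, componentwise, or in a hypernorm, that is, a norm with values in $\mathbb R^r$. This paper determines how much more a hypernorm can verify than the best norm.

For $n$ equations, with symmetrized slopes bounded over a fixed set, the inequality for a hypernorm with $r$ components tolerates at most $4^{1-2^{1-d}}$ times the residual tolerated in the best norm, where $d=\min(n,r)$. In each dimension, one quadratic system attains this factor for all $r$. The factor is also best possible for the unconstrained minimization of cubic polynomials.

The proof rests on an estimate, with optimal exponential rate, for products formed along binary trees.

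**Keywords** hypernorm · existence test · inclusion region · exclusion region · Kantorovich theorem · second order slope · growth of bilinear maps

**Mathematics Subject Classification (2020)** primary 65G20 · 65H10; secondary 15A60 · 90C26

## 1 Introduction

The classical way to prove that a system of equations has a zero near a given point is the Kantorovich theorem. In its affine invariant form (Deuflhard and Heindl 1979), its strict version requires $\alpha\gamma<\frac14$. Here $\alpha$ is the norm of the Newton correction, and $2\gamma$ bounds the preconditioned second derivative. Vector valued bounds, which go back to Kantorovich (1939), retain more information. Schichl and Neumaier (2004) gave a componentwise test based on second order slopes. Schichl, Markót and Neumaier (2014) extended it to the hypernorms of Fischer (1974) and applied it to optimization problems.

Existence tests have often been compared. Rall (1980) compared the theorems of Kantorovich and Moore, and Shen and Neumaier (1990) showed that the Krawczyk test with slopes is at least as sensitive as the Kantorovich test. Alefeld et al (2001) proved that the hypotheses of Kantorovich imply those of Miranda, but not conversely. Alefeld et al (2004) extended this implication to arbitrary norms. In these comparisons the norm is given in advance.

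The framework of Schichl et al (2014) raises a different question. Every hypernorm ball of positive radius is the unit ball of a norm, so hypernorms supply no new shapes. *Do they verify anything that a well chosen norm does not, and if so, how much?* An elementary argument bounds the gain in the admissible residual by 4. We know of no earlier result that improves this bound or decides whether it is attained.

We show that if the test succeeds with a hypernorm on $\mathbb R^n$ with $r$ components, then the symmetrized slopes satisfy
$$(\alpha\gamma)^{2^{d-1}}<\tfrac14,\qquad d=\min(n,r),$$
in some norm, and that this is best possible. Thus each further component is worth one squaring of $\alpha\gamma$ in the extreme case, until the number of components reaches the dimension.

Section 2 defines the gain of a hypernorm, and Section 3 contains two elementary reductions. The estimate for trees is proved in Section 4. The main result and its sharpness follow in Section 5 for systems of equations and in Section 6 for optimization problems. Section 7 gives examples.

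Inequalities between vectors, including strict ones, hold in every component. We write $\mathbf 1$ for the all-one vector, $e_k$ for the unit vectors and $\mathrm e$ for Euler's number. Third order tensors are written as bilinear maps.

We consider the system
$$G(x)=0, \tag{1}$$
where $G:D\subseteq\mathbb R^n\to\mathbb R^n$ is continuously differentiable. We fix a set $S\subseteq D$, a point $z\in S$, and **second order slopes** $G[z,z,x]$. These are bilinear maps with
$$G(x)=G(z)+G'(z)(x-z)+G[z,z,x](x-z,x-z)\qquad(x\in S). \tag{2}$$
Only their symmetric parts enter (2), and **we take the slopes to be symmetric**. For quadratic $G$ we always use $S=\mathbb R^n$ and $G[z,z,x]=\frac12G''$.

**Definition 1** A **hypernorm** with $r$ components is a map $\nu:\mathbb R^n\to\mathbb R^r$ whose components are seminorms and which vanishes only at $0$. Its balls are the sets $B_{u,\nu}(z)=\{x\mid\nu(x-z)\le u\}$.

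For $r=1$ this is a norm. The componentwise absolute value has $r=n$, and its balls are boxes.

## 2 The gain of a hypernorm

Let $C\in\mathbb R^{n\times n}$ be a preconditioner. Suppose that a vector $h$, a matrix $H_0$ and a bilinear map $\mathcal H$, all with nonnegative entries, satisfy
$$
\begin{aligned}
\nu(CG(z))&\le h,\\
\nu\big((CG'(z)-I)y\big)&\le H_0\,\nu(y),\\
\nu\big(CG[z,z,x](y,y')\big)&\le\mathcal H(\nu(y),\nu(y'))
\end{aligned}\tag{3}
$$
for all $x\in S$ and $y,y'\in\mathbb R^n$. We say that **the test succeeds** with $\nu$ if these data can be chosen such that
$$h+H_0u+\mathcal H(u,u)<u\qquad\text{for some }u>0. \tag{4}$$

Theorem 3 of Schichl et al (2014) solves (4) along a ray. The solutions form an interval, whose end points are the radii of the inclusion and the exclusion region. Their Corollary 1 is the case $r=1$. If (4) holds and $B_{u,\nu}(z)\subseteq S$, then $x\mapsto x-CG(x)$ maps this ball into itself, and the ball contains a solution of (1).

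We compare the inequalities (4) for different hypernorms and the same $S$. The containment in $S$ is a separate condition. It is void for quadratic systems, and we return to it in Remark 2.

To measure the strength of the test we scale the residual. The functions
$$G_t(x):=G(x)-(1-t)G(z)$$
have the same derivative and slopes as $G$, and $G_t(z)=tG(z)$.

**Definition 2** The **threshold** $t_r\in[0,\infty]$ is the supremum of all $t>0$ for which the test for $G_t$ succeeds with some hypernorm with at most $r$ components. It is $0$ if there is no such $t$.

Thus $t_r$ measures the longest step from $z$ along the Newton homotopy that passes the test, and $t_1$ is its value for the best norm. We shall prove that the largest possible **gain** $t_r/t_1$ is
$$\Gamma_d:=4^{1-2^{1-d}},\qquad d=\min(n,r).$$

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\Gamma_d$ | 1 | 2 | 2.828 | 3.364 | 3.668 | 3.830 |

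Symmetrization never weakens the test. If unsymmetric slopes satisfy (3), their symmetric parts satisfy (3) with the symmetric part of $\mathcal H$, and (4) is unchanged. Our upper bound therefore also covers hypernorm tests performed with unsymmetric slopes. The competing norm, however, must be given the symmetric ones; see Example 2.

## 3 Prerequisites

If $G'(z)$ is regular, we put
$$b:=G'(z)^{-1}G(z),\qquad \mathcal T:=\{G'(z)^{-1}G[z,z,x]\mid x\in S\}.$$
For a norm on $\mathbb R^n$ we define
$$\alpha:=\|b\|,\qquad\gamma:=\sup\{\|T(y,y')\|\mid T\in\mathcal T,\ \|y\|,\|y'\|\le1\}. \tag{5}$$
As for the Krawczyk operator (cf. Neumaier 1990), the exact inverse is an optimal preconditioner.

**Lemma 1** *If (3) and (4) hold, then $G'(z)$ is regular. After a change of $h$ and $\mathcal H$, with the same $\nu$ and $u$, we have*
$$\nu(b)\le h,\qquad \nu(T(y,y'))\le\mathcal H(\nu(y),\nu(y'))\quad(T\in\mathcal T),\qquad h+\mathcal H(u,u)<u. \tag{6}$$

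*Proof* Since $H_0u<u$, the matrix $J:=(I-H_0)^{-1}=\sum_{k\ge0}H_0^k$ exists, and $J\ge I$. By (3), $\nu(y)\le\nu(CG'(z)y)+H_0\nu(y)$, hence
$$\nu(y)\le J\nu(CG'(z)y).$$
So $CG'(z)$ is regular, and $\nu(G'(z)^{-1}y)\le J\nu(Cy)$ for all $y$. Therefore $Jh$ and $J\mathcal H$ satisfy the first two inequalities in (6). The third follows on multiplying $h+\mathcal H(u,u)<(I-H_0)u$ by $J$. □

In particular, the test succeeds with a given norm if and only if $G'(z)$ is regular, $\gamma$ is finite and $\alpha\gamma<\frac14$.

**Lemma 2** *If (6) holds, the norm $\|y\|:=\max_i\nu_i(y)/u_i$ has $\alpha<1$ and $\gamma<1$.*

*Proof* We have $\nu(b)<u$. If $\|y\|,\|y'\|\le1$, then $\nu(T(y,y'))\le\mathcal H(u,u)<u$. □

This gives the elementary bound $t_r\le4t_1$. It also settles the case of an accurate zero. If $\alpha<\frac14$ in this norm, whose unit ball about $z$ is $B_{u,\nu}(z)$, then the norm test yields an exclusion radius of at least $\frac12(1+\sqrt{1-4\alpha})\ge1-2\alpha$. So any advantage of a hypernorm disappears as the residual tends to zero.

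For the norm of Lemma 2 the factor 4 cannot be reduced, even if $n=r=2$ (Example 2). A better norm has to be adapted to the products of the maps in $\mathcal T$.

## 4 Products along binary trees

In this section $\nu$ is a hypernorm on $\mathbb R^n$ with $r$ components, and $\mathcal T$ is any nonempty family of symmetric bilinear maps on $\mathbb R^n$. We assume that
$$\nu(T(y,y'))\le\mathcal H(\nu(y),\nu(y'))\quad(T\in\mathcal T),\qquad h+\mathcal H(\mathbf 1,\mathbf 1)\le\mathbf 1. \tag{7}$$
Here $h>0$, and $\mathcal H(p,p')_i=\sum_{j,k}\mathcal H_{ijk}p_jp'_k$ with $\mathcal H_{ijk}=\mathcal H_{ikj}>0$. We put
$$d:=\min(n,r),\qquad\theta:=2^{1-d}.$$

A **tree** is a finite rooted tree in which every inner node has two children. The children are unordered, and a **shape** is an isomorphism class of trees. We write $\bullet$ for a single leaf, $[\sigma,\sigma']$ for the shape with branches $\sigma$ and $\sigma'$, and $|\tau|$ for the number of leaves of $\tau$.

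The shape of a node is that of the subtree rooted at it. Quantities indexed by shapes are also indexed by nodes in this way. The children of an inner node $v$ are denoted by $v'$ and $v''$. We call $v$ **asymmetric** if they have different shapes, and write $a(\tau)$ for the number of asymmetric nodes of $\tau$.

Define the sets
$$K_\bullet:=\{y\mid\nu(y)\le h\},\qquad K_{[\sigma,\sigma']}:=\{T(y,y')\mid T\in\mathcal T,\ y\in K_\sigma,\ y'\in K_{\sigma'}\}.$$
Let $p_\tau\in\mathbb R^r$ be the componentwise supremum of $\nu$ over $K_\tau$. Then
$$p_\bullet\le h,\qquad p_{[\sigma,\sigma']}\le\mathcal H(p_\sigma,p_{\sigma'}). \tag{8}$$

The growth of such products has been studied by Rote (2019), Rosenfeld (2021) and Bui (2021). We need the decay that (7) forces on them. For trees with many asymmetric nodes it follows from the usual tree expansion of a monotone system.

**Proposition 1** *Every shape satisfies $p_\tau\le2^{-a(\tau)}\mathbf 1$.*

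*Proof* Let $P_k$ be the sum of $2^{a(\tau)}p_\tau$ over all shapes of height at most $k$. Then $P_0\le h\le\mathbf 1$. In the expansion of $\mathcal H(P_k,P_k)$, a pair of equal shapes occurs once and a pair of different shapes occurs twice. Hence (8) gives $P_{k+1}\le h+\mathcal H(P_k,P_k)$. By (7) and induction, $P_k\le\mathbf 1$ for all $k$. □

Nearly symmetric trees require a different argument. The numbers $n$ and $r$ enter it only through the next lemma.

**Lemma 3** *Let $v,w$ run through a finite family of shapes, with repetitions allowed. Let $\omega_w>0$ and $0\le g_v\in\mathbb R^r$. If all row sums of the matrix $Q_{vw}:=\omega_w\,g_v^Tp_w$ equal 1, then*
$$\sum_w\max_vQ_{vw}\le d. \tag{9}$$

*Proof* Put $Y:=\sum_w\omega_wp_w$, and let $k$ range over the indices with $Y_k>0$. Then
$$Q_{vw}=\sum_k(g_{vk}Y_k)\frac{\omega_wp_{wk}}{Y_k},\qquad\sum_kg_{vk}Y_k=1.$$
Hence $Q_{vw}\le M_w:=\max_k\omega_wp_{wk}/Y_k$. Bounding this maximum by the sum gives $\sum_wM_w\le r$.

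To get the bound $n$, let $k(w)$ be an index at which $M_w$ is attained. Choose $y_w$ in the compact closure of $K_w$ with $\nu_{k(w)}(y_w)=p_{w,k(w)}$. By the Hahn–Banach theorem there is a linear form $\ell_w$ with
$$|\ell_w|\le\nu_{k(w)}/Y_{k(w)},\qquad\ell_w(y_w)=p_{w,k(w)}/Y_{k(w)}.$$
The matrix $L_{vw}:=\omega_w\ell_v(y_w)$ has rank at most $n$, and
$$\sum_w|L_{vw}|\le\sum_w\omega_wp_{w,k(v)}/Y_{k(v)}=1.$$
So $L$ has at most $n$ nonzero eigenvalues, all of modulus at most 1. Therefore $\sum_wM_w=\operatorname{tr}L\le n$. □

We now attach such a matrix to a given tree, using two known devices. One is the choice of a log-optimal portfolio (Bell and Cover 1980). The other is the scaling of Sinkhorn (1964), in the variational form of Marshall and Olkin (1968).

**Proposition 2** *Let $\tau$ have $m\ge2$ leaves, and let $p_\tau\ne0$. There is a positive symmetric matrix $Q$, indexed by the $N=2m-2$ nodes other than the root, whose entries depend only on the shapes of the nodes, whose row sums are 1, and which satisfies (9) and*
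$$\|p_\tau\|_\infty\le8\mathrm e\,m\,4^{-m}\prod_{v\text{ inner}}(NQ_{v'v''}). \tag{10}$$

*Proof* By (8), $p_v\ne0$ for all $N+1$ nodes $v$ of $\tau$. Let $\mu$ maximize the product of the numbers $\mu^Tp_v$ over all these nodes, subject to $\mu\ge0$ and $\mu^T\mathbf 1=1$. The maximum is positive, and we put $\hat p_v:=p_v/\mu^Tp_v$. The derivative of the logarithm of the product in each direction $e_k-\mu$ is nonpositive, so
$$\sum_v\hat p_v\le(N+1)\mathbf 1. \tag{11}$$
In particular,
$$\|p_\tau\|_\infty\le(N+1)\,\mu^Tp_\tau. \tag{12}$$

Put $\eta:=\mu^Th$ and $A_{jk}:=\sum_i\mu_i\mathcal H_{ijk}$. The matrix $A$ is positive and symmetric, and $\mathbf 1^TA\mathbf 1\le1-\eta$ by (7). For nodes $v,w$ other than the root, let $W_{vw}:=\hat p_v^TA\hat p_w>0$. By (11),
$$\sum_{v,w}W_{vw}\le(1-\eta)(N+1)^2. \tag{13}$$
By (8), every inner node satisfies $\mu^Tp_v\le W_{v'v''}(\mu^Tp_{v'})(\mu^Tp_{v''})$. Multiplying these inequalities and cancelling gives
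$$\mu^Tp_\tau\le\eta^m\prod_{v\text{ inner}}W_{v'v''}. \tag{14}$$

Now minimize $\sum_{v,w}s_vs_wW_{vw}$ over all positive $s$ that depend only on the shape and satisfy $\prod_ws_w=1$. The minimum exists: on a sublevel set the diagonal terms bound $s$ from above, and the constraint then bounds it away from zero. The Lagrange condition says that all row sums of the matrix $(s_vs_wW_{vw})$ have the same value $R$. Comparison with $s=\mathbf 1$ and (13) give
$$NR\le(1-\eta)(N+1)^2.$$

Let $Q_{vw}:=s_vs_wW_{vw}/R$. Lemma 3 applies with $g_v=s_vA\hat p_v/R$ and $\omega_w=s_w/\mu^Tp_w$, and yields (9). Each node other than the root occurs exactly once as a child, so the scaling does not change the product in (14). There are $m-1=N/2$ inner nodes, hence
$$\mu^Tp_\tau\le\eta^m(1-\eta)^{m-1}\Big(1+\frac1N\Big)^N\prod_{v\text{ inner}}(NQ_{v'v''}).$$
Since $\eta^m(1-\eta)^{m-1}\le4^{1-m}$ and $N+1\le2m$, this and (12) imply (10). □

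The product in (10) is at most $d^{m-1}$, by (9) and the inequality of the arithmetic and geometric means. For $d\ge4$ this gives no decay. The sharp rate is obtained by using also the row sums that belong to the lowest perfect subtrees.

**Proposition 3** *In the situation of Proposition 2, let $a(\tau)<2\theta m$. Then*
$$\prod_{v\text{ inner}}(NQ_{v'v''})\le4^{(1-\theta)m}. \tag{15}$$

*Proof* The **perfect** shapes are $\pi_0=\bullet$ and $\pi_{k+1}=[\pi_k,\pi_k]$. We call the shapes $\pi_k$ with $0\le k\le d-3$ **small**, and put
$$\xi_\sigma:=\begin{cases}2^{k+2-d}&\text{if }\sigma=\pi_k\text{ is small},\\1&\text{otherwise},\end{cases}\qquad\beta_\sigma:=\frac1{\xi_\sigma}-1.$$
Summing a geometric series gives
$$d+\sum_\sigma\beta_\sigma=2^{d-1}=1/\theta. \tag{16}$$
This also holds for $d\le2$, where no shape is small.

*Step 1: a weighted mean.* Among the nodes other than the root, let $N_\sigma$ count those of shape $\sigma$. Let $N_{\sigma\sigma'}$ count those of shape $\sigma$ whose sibling has shape $\sigma'$. Then
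$$N_{\sigma\sigma'}=N_{\sigma'\sigma}\le\min(N_\sigma,N_{\sigma'}).$$
Write $\bar w$ for the sibling of $w$. From (9) and the row sums $\sum_{\sigma'}N_{\sigma'}Q_{\sigma\sigma'}=1$ we obtain
$$\sum_wQ_{w\bar w}\le d,\qquad\sum_{w\text{ of shape }\sigma}\frac{N_{\bar w}}{N_{w\bar w}}\,Q_{w\bar w}\le1.$$
Multiply the second inequality by $\beta_\sigma$, sum over $\sigma$, and add the first. By (16), the result is
$$2\theta\sum_{v\text{ inner}}c_vQ_{v'v''}\le1,\qquad c_v:=1+\frac{\beta_{v'}N_{v''}+\beta_{v''}N_{v'}}{2N_{v'v''}}.$$
Since $N=2(m-1)$, the inequality of the arithmetic and geometric means gives
$$\prod_{v\text{ inner}}(NQ_{v'v''})\le\theta^{1-m}\prod_{v\text{ inner}}c_v^{-1}. \tag{17}$$
For $d\le2$ we have $c_v=1$ and $1/\theta=4^{1-\theta}\ge 1$, so (15) follows. From now on let $d\ge3$.

*Step 2: a local inequality.* Put $\varphi_\sigma:=\xi_\sigma2^{1-\xi_\sigma}$. We claim that every inner node satisfies
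$$c_v\ge\frac{\varphi_v}{\varphi_{v'}\varphi_{v''}}. \tag{18}$$
Write $\xi=\xi_{v'}$ and $\xi'=\xi_{v''}$. Unless the two children have the same small shape, $v$ is not small and $\varphi_v=1$. There are four cases.

(i) *Neither child is small.* Both sides of (18) equal 1.

(ii) *The children have the same small shape.* Then $\xi_v=2\xi$, and the right side equals $1/\xi$. Also $c_v\ge1+\beta_{v'}=1/\xi$.

(iii) *Exactly one child, say $v'$, is small.* Since $2^\xi\le1+\xi$ on $[0,1]$,
$$c_v\ge1+\frac{\beta_{v'}}2=\frac{1+\xi}{2\xi}\ge\frac{2^{\xi-1}}\xi=\frac1{\varphi_{v'}}.$$

(iv) *The children have different small shapes.* Then $\tau$ is not perfect, and $N_{v'v''}\le a:=a(\tau)$. Let $\pi_k$ be small. A leaf that lies in no subtree of shape $\pi_k$ lies in a maximal perfect subtree of height less than $k$. The parent of that subtree is asymmetric. Each asymmetric node accounts in this way for at most $2^k$ leaves. Hence $m-2^kN_{\pi_k}\le2^ka$. Since $m>a/(2\theta)$, we get
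$$N_{\pi_k}\ge2^{-k}m-a\ge(2^{d-2-k}-1)\,a=\beta_{\pi_k}a.$$
Applying this to both children gives $c_v\ge1+\beta_{v'}\beta_{v''}$. As $\xi,\xi'\le\frac12$,
$$c_v\ge\frac{1+(1-2\xi)(1-2\xi')}{2\xi\xi'}\ge\frac1{2\xi\xi'}\ge\frac{2^{\xi+\xi'-2}}{\xi\xi'}=\frac1{\varphi_{v'}\varphi_{v''}}.$$

*Step 3: conclusion.* The product of the inequalities (18) telescopes to $\prod_vc_v^{-1}\le\varphi_\bullet^m/\varphi_\tau$. Since $\xi_\bullet=2\theta$, we have $\varphi_\bullet=\theta\,4^{1-\theta}$. Also $\varphi_\tau\ge\xi_\tau\ge\theta$. Inserting both into (17) proves (15). □

**Theorem 1** *Under the assumptions of this section, every shape $\tau$ with $m$ leaves satisfies*
$$p_\tau\le8\mathrm e\,m\,4^{-\theta m}\,\mathbf 1. \tag{19}$$

*Proof* This is clear if $m=1$ or $p_\tau=0$. If $a(\tau)\ge2\theta m$, it follows from Proposition 1. Otherwise it follows from (10) and (15). □

*Remark 1* Consider a branching process with $r$ types in which an individual has either no children or an ordered pair of children whose types are exchangeable. Its offspring probabilities satisfy $h+\mathcal H(\mathbf 1,\mathbf 1)=\mathbf 1$. Take $\nu=|\cdot|$ and $\mathcal T=\{\mathcal H\}$, and remove the positivity assumptions by continuity. Then (19) says that, with types ignored, no ordered family tree with $m$ leaves has probability above $8\mathrm e\,m\,4^{-m/2^{r-1}}$.

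## 5 The best norm for a system of equations

We obtain the required norm from the convex hull of the rescaled products. This construction goes back to Rota and Strang (1960) for matrices. Rote (2019) and Rosenfeld (2021) used it for bilinear maps.

**Theorem 2** *Let $S$, $z$ and symmetric slopes (2) be fixed, and let $d=\min(n,r)$.*

*(a) If the test (3)–(4) succeeds with a hypernorm with $r$ components, then there is a norm on $\mathbb R^n$ in which the quantities (5) satisfy*
$$(\alpha\gamma)^{2^{d-1}}<\tfrac14.$$

*(b) The thresholds satisfy $t_1\le t_r\le\Gamma_d\,t_1$.*

*Proof* (a) By Lemma 1 we may assume (6). Replacing $\nu_i$ by $\nu_i/u_i$ and rescaling $h$ and $\mathcal H$, we get $u=\mathbf 1$. Since the maps in $\mathcal T$ are symmetric, we may replace $\mathcal H$ by its symmetric part. The last inequality in (6) is strict, so we may increase $h$ and $\mathcal H$ slightly. We do this such that all their entries are positive and $\kappa\nu(b)\le h$ for some $\kappa>1$. The assumptions of Section 4 now hold.

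For $\delta>0$ put $q:=\mathrm e^\delta4^{-\theta}$ and
$$K:=\overline{\operatorname{conv}}\,\bigcup_\tau q^{-|\tau|}K_\tau.$$
This set is symmetric about $0$. It is a neighborhood of $0$, because $h>0$. By Theorem 1,
$$\nu(y)\le\sup_m8\mathrm e\,m\,\mathrm e^{-\delta m}\,\mathbf 1\le\frac8\delta\,\mathbf 1\qquad(y\in K). \tag{20}$$
Hence $K$ is the unit ball of a norm.

Every $T\in\mathcal T$ maps $q^{-|\sigma|}K_\sigma\times q^{-|\sigma'|}K_{\sigma'}$ into $q^{-|\sigma|-|\sigma'|}K_{[\sigma,\sigma']}$. By bilinearity and continuity, $T(K,K)\subseteq K$. Moreover $\kappa b\in K_\bullet\subseteq qK$. Therefore
$$\gamma\le1,\qquad\alpha\le\mathrm e^\delta4^{-\theta}/\kappa. \tag{21}$$
For $\delta<\ln\kappa$ this gives $\alpha\gamma<4^{-\theta}$, which is the assertion.

(b) The first inequality is trivial. Suppose that the test for $G_t$ succeeds with at most $r$ components. By (a), some norm has $t\alpha\gamma<4^{-\theta}=\Gamma_d/4$. So the test for $G_{t/\Gamma_d}$ succeeds with this norm, and $t_1\ge t/\Gamma_d$. □

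Repeated squaring is a familiar source of extreme behavior in monotone systems (see, e.g., Etessami and Yannakakis 2009). It shows here that the constants are sharp.

**Theorem 3** *Let*
$$T_n(y,y'):=\sum_{k=1}^ny_ky'_k\,e_{\min(k+1,n)},\qquad G(x):=x-e_1-T_n(x,x),$$
*and $z=0$. Then $t_1=\frac14$, and $t_r=\Gamma_{\min(n,r)}\,t_1$ for every $r\ge1$.*

*Proof* Here $b=-e_1$ and $\mathcal T=\{-T_n\}$. Put $y^{(0)}=e_1$ and $y^{(j+1)}=T_n(y^{(j)},y^{(j)})$. In every norm,
$$\gamma\|y^{(j)}\|\le(\alpha\gamma)^{2^j}. \tag{22}$$
But $y^{(j)}=e_n$ for $j\ge n-1$. Hence $\alpha\gamma\ge1$ in every norm, and $t_1\le\frac14$.

For $d=\min(n,r)$ take the hypernorm
$$\nu(y):=\big(|y_1|,\dots,|y_{d-1}|,\ |y_d|+\dots+|y_n|\big)^T. \tag{23}$$
For $G_t$, the bounds (3) hold with $C=I$, $h=te_1$, $H_0=0$ and $\mathcal H=T_d$. Choose $u_d=\frac12$. If $d=1$, (4) reads $t<\frac14$. If $d\ge2$, it reads
$$t<u_1,\qquad u_{k-1}^2<u_k\quad(1<k<d),\qquad u_{d-1}^2<\tfrac14.$$
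In both cases it is solvable whenever $t^{2^{d-1}}<\frac14$. Thus $t_r\ge\Gamma_d/4$. Together with Theorem 2(b), this gives
$$\Gamma_d/4\le t_r\le\Gamma_d\,t_1\le\Gamma_d/4.\qquad\square$$

So in dimension $n$ the largest gain of any hypernorm is $\Gamma_n$, and boxes attain it. This is a statement about the extreme case. We do not claim that $t_r=t_n$ for every system when $r>n$.

*Remark 2* The balls of the new norm need not lie in $S$. Let (4) hold for $G$, and consider $G_t$ with $0<t\le1$.

- If $B_{u,\nu}(z)\subseteq S$, then any norm ball that passes the test for $G_t$ still contains a zero of $G_t$ in $S$. Indeed, its intersection with $B_{u,\nu}(z)$ is invariant under $x\mapsto x-G'(z)^{-1}G_t(x)$.
- If the norm ball itself is required to lie in $S$, it suffices that $B_{4u/\delta,\nu}(z)\subseteq S$ and $t\le\mathrm e^{-\delta}/\Gamma_d$ for some $\delta>0$. By (21) the ball $z+\frac12K$ then passes the test, and by (20) it lies in $S$.

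*Remark 3* Apart from the bounds (3), the proof of Theorem 2(a) uses only the symmetry of the slopes. For twice continuously differentiable $G$ and convex $S$, it therefore applies with $\frac12G''(x)$ in place of $G[z,z,x]$. If (3) and (4) hold in this form, the classical Kantorovich quantity $2\alpha\gamma$ is less than $\Gamma_d/2$ in some norm.

*Remark 4* If $G$ is quadratic and $\nu=|\cdot|$, then $K$ is a polytope. Indeed, each $K_\tau$ has a polytope as convex hull, and by (19) all but finitely many of the sets $q^{-|\tau|}K_\tau$ lie in $q^{-1}K_\bullet$. We make no claim that this polytope is cheap to compute.

## 6 The gain for optimization problems

For the unconstrained problem $\min f(x)$, the test of Schichl et al (2014, Corollary 4) is (3)–(4) for $G=\nabla f$, so Theorem 2 applies. For constrained problems, their Theorem 5 applies the test to a Karush–John system in the variables and multipliers, and adds a condition for the active bounds. Theorem 2 covers the test for that system, but says nothing about the additional condition.

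One might expect a smaller gain near a minimum, where the Hessian supplies a natural norm. This is not the case.

**Theorem 4** *For every $n$ and every $\zeta\in(0,1)$ there is a cubic polynomial $f$ on $\mathbb R^n$, with positive definite Hessian at $z=0$, such that the thresholds of $G=\nabla f$ satisfy*
$$0<t_1\le\tfrac14,\qquad t_r\ge\zeta\,\Gamma_{\min(n,r)}/4\quad\text{for all }r\ge1.$$
*Hence the factor in Theorem 2(b) cannot be reduced for such problems.*

*Proof* For $\varepsilon>0$ let
$$f(x):=-\varepsilon x_1+\frac12\sum_{k=1}^n\varepsilon^kx_k^2-\sum_{k=2}^n\varepsilon^kx_{k-1}^2x_k-\frac{\varepsilon^n}3x_n^3.$$
Then $\nabla^2f(0)=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)$ is positive definite. With its inverse $C$ we find
$$CG_t(x)=x-te_1-(T_n+\varepsilon E)(x,x),\qquad E(y,y'):=\sum_{k<n}(y_ky'_{k+1}+y_{k+1}y'_k)\,e_k.$$
Since $E$ has nonnegative entries, the repeated squares of $e_1$ under $T_n+\varepsilon E$ dominate those under $T_n$ componentwise. They do not tend to zero, so (22) again gives $t_1\le\frac14$.

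Let $d\le n$ and $t=\zeta\Gamma_d/4$. By the proof of Theorem 3, the strict inequality (4) is solvable for the hypernorm (23) with $h=te_1$, $H_0=0$ and $\mathcal H=T_d$. The term $\varepsilon E$ increases $\mathcal H$ by $O(\varepsilon)$, so (4) persists for small $\varepsilon$. One $\varepsilon$ serves for all $d\le n$. □

## 7 Examples

All systems in this section are quadratic, so $S=\mathbb R^n$, and a successful test proves the existence of a zero.

*Example 1* For $n=3$, the system $G_t(x)=0$ of Theorem 3 is
$$x_1=t,\qquad x_2=x_1^2,\qquad x_3=x_2^2+x_3^2.$$
For $t>0$ it has a real solution if and only if $t\le1/\sqrt2$. From $z=0$, the best norm verifies a solution for $t<\frac14$. The hypernorm $(|y_1|,\,|y_2|+|y_3|)$ does so for $t<\frac12$, and no hypernorm with two components does better. Boxes work for all $t<1/\sqrt2$, up to the point where the two solutions merge.

*Example 2* Let $z=0$ and
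$$G_t(x)=\begin{pmatrix}x_1-t\\x_2-t-x_1x_2\end{pmatrix}.$$
Up to sign, $b=\mathbf 1$ and $T(y,y')=\frac12(y_1y_2'+y_2y_1')\,e_2$. For boxes, (4) reads $t<u_1$ and $t+u_1u_2<u_2$, which is solvable for $t<1$. Since $G_1$ has no zero, $t_2=1$. From $T(\mathbf 1,e_2)=\frac12e_2$ we get $\alpha\gamma\ge\frac12$ in every norm. With Theorem 2 this gives $t_1=\frac12$.

This example shows that two features of Theorem 2 are needed.

- *The norm must be free.* Every scaled maximum norm $\max_i|y_i|/u_i$ has $\alpha\ge1/u_1$ and $\gamma\ge u_1$. It verifies at most the range $t<\frac14$.
- *The slopes must be symmetric.* The valid unsymmetric slope $T(y,y')=y_1y_2'\,e_2$ has $T(\mathbf 1,e_2)=e_2$. With it, $\alpha\gamma\ge1$ in every norm.

In either case the full factor 4 is lost.

*Example 3* A hypernorm may also gain nothing. Take the objective function
$$f(x)=\tfrac13x_1^3+x_1x_2^2-25x_1-24x_2$$
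of Schichl et al (2014, Example 1). The thresholds are invariant under regular linear changes of the variables and of the equations. With $x_\pm=x_1\pm x_2$, the system $\nabla f=0$ becomes $x_\pm^2=c_\pm$, where $c_+=49$ and $c_-=1$.

Let $z$ be any point with $z_\pm\ne0$ that is not a solution. The norm $\max_\pm|y_\pm|/|2z_\pm|$ has $\gamma=1$ and $\alpha=1/(4t^*)$, where
$$\frac1{t^*}:=\max_\pm\frac{|z_\pm^2-c_\pm|}{z_\pm^2}.$$
Hence $t_1\ge t^*$. For $t>t^*$, one of $G_t$ and $G_{-t}$ has no real zero, while the bounds (3) are the same for both. Therefore $t_r=t_1=t^*$ for all $r$.
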